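\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\sem}[1]{\llbracket #1 \rrbracket}
\newcommand{\C}{\mathcal{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Map}{\mathrm{Map}}
\newcommand{\supp}{\mathrm{supp}}

\title{A finiteness obstruction for objective type theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Objective type theory has no definitional equality, but it has binders and relies on strict substitution. We ask whether it can be replaced by finitely many first-order constructors without equations. We show that if such a system has a homotopy invariant interpretation and derives, for open terms, the groupoid laws of a type in all dimensions, then that type is truncated. Hence no such system exists for homotopy type theory, or even for the 2-sphere, whatever auxiliary sorts, operations and closed axioms it uses. We prove a similar result for finite signatures which may use identity types freely: if such a signature describes a category and its free models on chains of arrows are sets, then the universe of spaces is not one of its models.
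\end{abstract}

\section{Introduction}

A proof in Martin-L\"of type theory leaves some of its steps unrecorded. When two types are definitionally equal, a term of the one counts as a term of the other, and the reader has to find out why. If a proof is meant to be evidence that one can simply inspect, this is a defect. Van den Berg and den Besten \cite{BB} remove it in their \emph{objective type theory}, in which every computation rule has become a constructor for a propositional equality. They show that typing is then decidable in quadratic time, and they liken their system to a generalised algebraic theory without equations.

The likeness is not exact. The rules of objective type theory bind variables and mention substitution, and they fit together only because laws such as
\[ (a =_A b)[t/x] \;\equiv\; \big(a[t/x] =_{A[t/x]} b[t/x]\big) \]
hold on the nose. These are definitional equalities which have moved into the metatheory. If we write the system as a first-order theory with explicit substitutions, they return as equations. So we may ask whether the programme can be completed. Is there a finite list of first-order constructors, with no binders and no equations, which does the work of type theory? To check a proof in such a system would be to match each step against one of finitely many patterns.

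There are reasons to think so. Kleene \cite{Kleene} showed that a recursively axiomatised theory in a finite language, all of whose models are infinite, can be finitely axiomatised using additional predicates. Substitution laws can be turned into explicit coercions \cite{Curien,Chapman}, and this succeeds when types are sets. For general types the coercions have to obey coherence laws, and each law seems to call for another \cite{Shulman,Kraus}. But the failure of the obvious axiomatisation proves nothing about the others. A well-chosen auxiliary notion may replace infinitely many laws, as classes do in set theory.

In this paper we show that no such notion exists. Call a first-order theory without equations an \emph{objective signature}. Its \emph{height} measures how deeply its declarations depend on one another, and a finite signature has finite height. Our first main result (Theorem \ref{main} and Corollary \ref{maincor}) is the following.
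\begin{quote}
\emph{Let an objective signature of height $h$ be interpreted in objective or Martin-L\"of type theory, or in an extension by further type formers and axioms. Suppose that some of its sorts denote the iterated identity types of a type $X$, and that it derives, for open terms, one specified groupoid operation in each dimension up to $h+2$. Then the type theory proves that $X$ is an $h$-type.}
\end{quote}
So a finite system that is sound and complete for identity types forces a truncation axiom, and there is none for homotopy type theory. Some strictness, whether in the form of equations or of substitution under binders, has to stay.

Three points are worth noting. First, the signature may contain any auxiliary sorts and operations, and we need not know what they are for. Secondly, the theorem also holds for interpretations in Kan complexes, where these operations need not be definable and may be obtained from the axiom of choice. Thirdly, we may grant the system any number of closed axioms. In particular, there is no Hilbert-style homotopy type theory with finitely many first-order rules and no conversion that is complete for open terms.

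One might hope that the difficulty lies only in the laws of identity types. A higher inductive-inductive signature \cite{KK} receives all of these from its metatheory, and only has to account for substitution. Our second main result (Theorem \ref{second}) shows that this is impossible too.
\begin{quote}
\emph{Suppose that a finite higher signature describes a wild category, and that its free models on chains of arrows are sets. Then the universe of spaces, with functions as arrows, is not one of its models.}
\end{quote}
Thus no finite list of coherence laws gives both a syntax that is a set, in the presence of postulated types and functions, and an interpretation in the universe.

That a particular tower of coherence laws does not stop goes back to Stasheff \cite{Stasheff}. The closest general result we know is that of Ahrens, North, Shulman and Tsementzis \cite{ANST}, who build on Makkai \cite{Makkai}: the univalent structures for a relational signature of finite height form a truncated type. We also replace operations by their graphs. However, in our first result the interpretation is not assumed to be univalent, and a type former lets identity types be nested to any depth within a fixed height. Kraus \cite{Kraus} obtains a coherent notion of model by using infinitely many laws, and Altenkirch, Kaposi and Xie \cite{AKX} give a finite syntax that can be interpreted in the universe of sets. Our results show that the infinity in the former, or a truncation as in the latter, is needed. They do not concern the conservativity of computation rules \cite{Bocquet}, and they are compatible with definitions of semisimplicial types from additional axioms \cite{Altenkirch,Cayley}.

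The paper is organised as follows. Section \ref{signatures} introduces objective signatures, and Section \ref{complete} shows that a complete one has the operations we need. In Section \ref{limits} we write every context as a homotopy limit of bounded dimension, and in Section \ref{truncation} we deduce the first main result. Section \ref{converse} shows that its conclusion cannot be much improved. Section \ref{higher} proves the second main result, and Section \ref{future} lists some open questions.

\section{Objective signatures}\label{signatures}

\subsection{Basic judgements and rules}

An \emph{objective signature} $T$ is a generalised algebraic theory \cite{Cartmell} without equations. It is a possibly infinite list of declarations of \emph{sort symbols} and \emph{operation symbols},
\[ \Delta_S \vdash S(\vec x) \ \mathrm{sort} \qquad\text{and}\qquad \Delta_f \vdash f(\vec x) \in A_f , \]
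each well formed in terms of the earlier ones. Here $\vec x$ lists all the variables of the context. Contexts are formed by adding fresh variables with their sorts, and each variable is a term of its declared sort. A \emph{substitution} $\vec u : \Gamma \to \Delta$ is a list of terms in $\Gamma$ having the sorts prescribed by $\Delta$. The only other rules are
\[ \frac{\vec a : \Gamma \to \Delta_S}{\Gamma \vdash S(\vec a)\ \mathrm{sort}} \qquad\qquad \frac{\vec u : \Gamma \to \Delta_f}{\Gamma \vdash f(\vec u) \in A_f[\vec u]}. \]
There are no binders and there is no conversion rule.

The \emph{rank} of a symbol is the least natural number greater than the ranks of all other symbols in its declaration. The \emph{height} of $T$ is the supremum of the ranks. For example, $T$ might begin with
\[ \vdash \mathrm{Ty}\ \mathrm{sort}, \qquad A \in \mathrm{Ty} \vdash \mathrm{Tm}(A)\ \mathrm{sort}, \qquad A \in \mathrm{Ty},\ x,y \in \mathrm{Tm}(A) \vdash \mathrm{I}(A,x,y) \in \mathrm{Ty}, \]
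of ranks 0, 1 and 2. It might continue with families, combinators, explicit substitutions, coercions and coherence laws.

\subsection{Interpretations}

\begin{definition}
An \emph{interpretation} of $T$ in an $\infty$-category $\X$ with finite limits is a functor $\sem{-}$ from the category of contexts and substitutions to $\X$. It must send the empty context to a terminal object and, for each $\rho : \Gamma \to \Delta$ and each sort $A$ in $\Delta$, exhibit $\sem{\Gamma, z \in A[\rho]}$ as the pullback of $\sem{\Delta, z \in A} \to \sem{\Delta}$ along $\sem{\rho}$.
\end{definition}

This is what we mean by homotopy invariance, and it is the only soundness condition we impose. The examples come from path categories \cite{BM}. The localisation of a path category has finite limits, and the localisation functor preserves the terminal object and pullbacks along fibrations \cite[Proposition 7.5.6]{Cisinski}. So we obtain an interpretation by assigning a Kan fibration to each sort symbol and a section to each operation symbol.

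By a \emph{type theory} we mean one whose classifying category is a path category, with the identity types as path objects. This includes objective type theory, Martin-L\"of type theory and their extensions by further type formers and axioms \cite{vdB,BB}. Assigning a dependent type to each sort symbol and a term to each operation symbol again gives an interpretation.

\subsection{Identity types and composition}

Fix a context $\Theta$ of \emph{parameters}. A \emph{tower} is a sequence of sorts $C_j$ in contexts $\Phi_j$, where
\[ \Phi_0 = \Theta, \qquad \Phi_{j+1} = (\Phi_j,\ x \in C_j,\ y \in C_j). \]
In the example above we would take $\Theta = (A \in \mathrm{Ty})$, $C_0 = \mathrm{Tm}(A)$, $C_1 = \mathrm{Tm}(\mathrm{I}(A,x,y))$, and so on. If $a$ and $b$ have sort $C_j[\rho]$ for a given substitution $\rho$ fixing $\Theta$, we write $\Id(a,b)$ for $C_{j+1}[\rho,a,b]$.

Suppose we have an interpretation and a point $\theta : 1 \to \sem{\Theta}$. For a context $\Gamma$ extending $\Theta$, let $\sem{\Gamma}_\theta$ be the fibre of $\sem{\Gamma} \to \sem{\Theta}$ over $\theta$. Put $X = \sem{\Theta, x \in C_0}_\theta$. We say that the tower \emph{denotes the identity types of $X$} if for each $j$ the projection $\sem{\Phi_{j+1}, z \in C_{j+1}}_\theta \to \sem{\Phi_{j+1}}_\theta$ is equivalent, over its codomain, to the diagonal $\sem{\Phi_j, x \in C_j}_\theta \to \sem{\Phi_{j+1}}_\theta$.

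Next we single out one groupoid operation in each dimension. Each finite nonempty $\sigma \subseteq \mathbb{N}$ will have a variable $x_\sigma$, whose sort $A_\sigma$ mentions only parameters and variables $x_\tau$ with $\tau \subsetneq \sigma$. We write $\sigma'$ for $\sigma$ without its least element.

\begin{definition}\label{composes}
Put $A_{\{i\}} = C_0$. Let $n \geq 1$ and $\sigma = \{0,\ldots,n\}$, and suppose $A_\tau$ has been defined for all $\tau$ with at most $n$ elements. The \emph{horn} $\Lambda_n$ is the context consisting of $\Theta$ and the variables $x_\tau$ with $\emptyset \neq \tau \subsetneq \sigma$ and $\tau \neq \sigma'$. A \emph{composition of dimension $n$} is a term
\[ \Lambda_n \vdash t_n \in A_{\sigma'}, \]
where for $n = 1$ we require $t_1 \equiv x_0$. Given one, let $t_\tau$, for any $\tau$ with $n+1$ elements, be $t_n$ renamed along the order isomorphism $\sigma \cong \tau$, and put $A_\tau = \Id(t_\tau, x_{\tau'})$. We say that $T$ \emph{composes up to dimension $n$} if it has such terms $t_1,\ldots,t_n$, and that it \emph{composes in all dimensions} if it has an infinite sequence of them.
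\end{definition}

Thus $t_2$ takes paths $p$ from $x_0$ to $x_1$ and $q$ from $x_0$ to $x_2$ to a path from $x_1$ to $x_2$, which we think of as $p^{-1}q$. The term $t_3$ witnesses the law $(p^{-1}q)^{-1}(p^{-1}r) = q^{-1}r$, and the later terms are coherence laws. We do not prescribe how any of these terms is interpreted.

If $K$ is a finite simplicial complex with vertices in $\mathbb{N}$, let $\Gamma_K$ consist of $\Theta$ and the variables $x_\tau$ for $\tau \in K$. We write $\Gamma_\sigma$ when $K$ is the full simplex on $\sigma$, so that $\Gamma_\emptyset = \Theta$. Let $v = \min \sigma$. Up to the order of the variables, $\Gamma_\sigma$ is obtained from $\Gamma_{\{v\}}$ by successively adding the pairs
\begin{equation}\label{pairs}
x_\tau \in A_\tau, \quad x_{\tau \cup \{v\}} \in \Id(t_{\tau \cup \{v\}}, x_\tau)
\end{equation}
for the nonempty $\tau \subseteq \sigma'$, in order of size. At each step $t_{\tau \cup \{v\}}$ involves only variables already present. Leaving out the last pair gives the horn.

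\subsection{Some simple properties}

Induction on terms shows that every term has a unique sort and that weakening and substitution are admissible. It also shows that a term whose variables lie in a subcontext is a term of that subcontext.

The \emph{premises} of a term $t$ of sort $S(\vec a)$ are the terms $a_i$ and, if $t \equiv f(\vec u)$, also the terms $u_i$. A set of terms in a context is \emph{closed} if it contains the premises of its members.

\begin{lemma}\label{wellfounded}
In any context, the relation of being a premise is well founded. Hence every finite set of terms has a finite closure.
\end{lemma}
\begin{proof}
We define positive integer weights which decrease on passing to a premise. Put $w(f(\vec u)) = c_f (1 + \sum_i w(u_i))$, where the positive integers $c_f$ are chosen by induction on rank. If $a$ is an argument of $A_f$, then $w(a[\vec u])$ is an affine function of the $w(u_i)$, with coefficients determined by symbols of lower rank. Choose $c_f$ larger than all these coefficients. Finally, give each variable of the context in turn a weight larger than those of the arguments of its sort. Since a term has finitely many premises, closures of finite sets are finite.
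\end{proof}

\section{Complete signatures compose}\label{complete}

We now check that Definition \ref{composes} asks no more than any presentation of type theory must provide. The definition makes sense in a type theory too, with a type $X$ and its iterated identity types as the tower.

\begin{proposition}\label{ottcomposes}
For every type $X$, a type theory composes in all dimensions. In particular, objective type theory does.
\end{proposition}
\begin{proof}
Along with $t_n$ we construct a term $x \in X \vdash r_n \in A_{\{0,\ldots,n\}}[r]$, where $r$ substitutes $r_{|\tau|-1}$ for each $x_\tau$. Start with $r_0 \equiv x$, $t_1 \equiv x_0$ and $r_1 \equiv \mathbf{refl}(X,x)$.

Let $n \geq 2$ and $\sigma = \{0,\ldots,n\}$. The projection which forgets a pair (\ref{pairs}) is a pullback of the source map of a path object, so it is an acyclic fibration. Hence so is $\Lambda_n \to (x_0 \in X)$, and its section $r$ is a weak equivalence. The term $r_{n-1}$ lifts $r$ through the display map of $A_{\sigma'}$.

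In a path category, a commuting square with a weak equivalence on the left and a fibration on the right has a filler which makes the lower triangle commute, and the upper one commute up to fibrewise homotopy \cite[Section 2]{BM}. This gives $\Lambda_n \vdash t_n \in A_{\sigma'}$ and a term $r_n$ of type $\Id(t_n[r], r_{n-1})$, which is $A_\sigma[r]$.
\end{proof}

There are two usual ways to say that a signature $T$ with a tower is \emph{complete} for identity types.
\begin{enumerate}
\item There is a translation of objective type theory with a base type into $T$, which preserves variables and substitution and sends the base type and its iterated identity types to the tower.
\item There is a \emph{complete erasure} from $T$ to the usual equational theory of categories with families \cite{Dybjer} with $\Pi$-types and identity types. An erasure maps contexts, sorts and terms, preserves variables and substitution, and sends the tower of $T$ to that of a postulated closed type. It need only be defined on contexts built from the tower. It is complete if every term of an erased sort is equal to the erasure of a term of that sort.
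\end{enumerate}

\begin{corollary}\label{completecomposes}
If $T$ is complete in either sense, it composes in all dimensions.
\end{corollary}
\begin{proof}
In the first case, translate the terms of Proposition \ref{ottcomposes}. In the second, substitute postulated closed terms for their variables, and lift the results to $T$ one dimension at a time.
\end{proof}

\begin{remark}\label{openterms}
The $x_\sigma$ are variables of $T$, so they play the role of postulates. We are asking that the laws be derivable for open terms, and not merely admissible for closed ones. The same demand is met by Brunerie's theory of weak $\infty$-groupoids \cite[Appendix A]{Brunerie}: by (\ref{pairs}), the horns are contractible contexts in his sense.
\end{remark}

\section{Contexts are limits of bounded dimension}\label{limits}

A term may be nested arbitrarily deeply, but each step in its formation is justified by a single declaration. In this section we turn this observation into a statement about homotopy limits. The point is to keep the value of a term apart from the fact that it was obtained by applying an operation.

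\subsection{The category of cells}

For each symbol we define a context and a \emph{generic term} in it. For a sort symbol $S$ the context is $D_S = (\Delta_S, z \in S(\vec x))$ and the term is $z$. For an operation symbol $f$ the context is $D_f = \Delta_f$ and the term is $f(\vec x)$. Let $R_s$ be the closure of the generic term of the symbol $s$.

A \emph{cell} in $\Gamma$ is a pair $(s,\rho)$ of a symbol and a substitution $\rho : \Gamma \to D_s$. Its rank is that of $s$. A term $t$ of sort $S(\vec a)$ has a \emph{value cell} $[t] = (S, (\vec a, t))$. If $t \equiv f(\vec u)$, it also has an \emph{application cell} $\langle t \rangle = (f, \vec u)$. The \emph{cells of} a set of terms are the value cells and application cells of its members. In particular $(s, \mathrm{id})$ is a cell of $R_s$.

All other cells of $R_s$ have rank less than that of $s$. Indeed, the other terms in $R_s$ and their sorts contain only symbols of lower rank, because this property is inherited by premises. The one remaining cell is $[f(\vec x)]$, whose symbol occurs in the declaration of $f$.

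Substitution sends the premises of a term $e$ to premises of $e[\rho]$. Therefore, if $R$ is closed, $(s,\rho)$ is a cell of $R$ and $(s',\delta)$ is a cell of $R_s$, then $(s', \delta \circ \rho)$ is a cell of $R$. This justifies the following definition.

\begin{definition}
Let $R$ be a finite closed set of terms in $\Gamma$. The objects of $\C(R)$ are the cells of $R$. There is one arrow
\[ \delta : (s,\rho) \to (s', \delta \circ \rho) \]
for each cell $(s',\delta)$ of $R_s$, and arrows compose as substitutions.
\end{definition}

Arrows are closed under composition by the same observation, applied to $R_s$. Every arrow other than an identity lowers the rank, so we have:

\begin{lemma}\label{dimension}
If $T$ has height $h$, the nerve of $\C(R)$ is a finite simplicial set of dimension at most $h$.
\end{lemma}

An interpretation gives a diagram $E : \C(R) \to \X$ with $E(s,\rho) = \sem{D_s}$. The maps $\sem{\rho}$ form a cone over it, and so give a comparison map $\sem{\Gamma} \to \lim_{\C(R)} E$. This is natural in the pair $(\Gamma, R)$: a substitution which carries one closed set into another induces a functor between their categories of cells, compatible with $E$ and with the cones. These compatibilities already hold strictly in the category of contexts.

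\subsection{Computing the limit}

We use a standard formula. Let $c$ be an object of a finite category $\C$ in which non-identity arrows lower a rank, and suppose that no such arrow ends at $c$. Let $\partial c$ be the category of non-identity arrows out of $c$. The nerve of $\C$ is that of $\C \setminus c$ with a cone on $\partial c$ attached, so
\begin{equation}\label{attach}
\lim\nolimits_{\C} E \;\simeq\; \lim\nolimits_{\C \setminus c} E \,\times_{\lim_{\partial c} E}\, E(c).
\end{equation}
In the next proof each application cell cancels against a value cell, as in Brown's collapsing schemes \cite{Brown}.

\begin{proposition}\label{locality}
If $R$ is a finite closed set of terms containing all variables of $\Gamma$, then $\sem{\Gamma} \to \lim_{\C(R)} E$ is an equivalence.
\end{proposition}
\begin{proof}
We use induction on the largest rank of a cell of $R$, and then on the number of cells. If $R$ is empty, so is $\Gamma$ and both sides are terminal. Otherwise Lemma \ref{wellfounded} provides a $t \in R$ which is not a premise of any member of $R$. The set $R' = R \setminus \{t\}$ is closed.

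\emph{Variables.} Suppose $t$ is a variable $z$ of sort $S(\vec a)$. It occurs neither in a term of $R'$ nor in the sort of another variable. So we may assume $\Gamma = (\Gamma', z \in S(\vec a))$, with $R'$ a closed set in $\Gamma'$. Then $\C(R) \setminus [z] = \C(R')$, and no non-identity arrow ends at $[z]$. Moreover, $\partial [z]$ is the category of cells of $R_S \setminus \{z\}$. This is a closed set in $\Delta_S$, and its cells have smaller rank than $S$. By (\ref{attach}), naturality and the induction hypothesis, the comparison map is identified with
\[ \sem{\Gamma} \to \sem{\Gamma'} \times_{\sem{\Delta_S}} \sem{D_S}. \]
This is an equivalence by the definition of an interpretation.

\emph{Applications.} Suppose $t \equiv f(\vec u)$. Put $\Gamma^+ = (\Gamma, z \in A_f[\vec u])$ and $R^+ = R' \cup \{z\}$. Substituting $t$ for $z$ identifies $\C(R^+)$ with $\C(R) \setminus \langle t \rangle$, and no non-identity arrow ends at $\langle t \rangle$. In the same way, put $\Delta_f^+ = (\Delta_f, z \in A_f)$, and let $R_f^+$ be $R_f$ with its generic term replaced by $z$. Then $\partial \langle t \rangle$ is $\C(R_f^+)$, and its functor to $\C(R^+)$ is induced by $(\vec u, z) : \Gamma^+ \to \Delta_f^+$.

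The set $R^+$ has fewer cells than $R$, and the cells of $R_f^+$ have smaller rank than $f$. So the induction hypothesis applies to both, and the comparison map is identified with
\[ \sem{\Gamma} \to \sem{\Gamma^+} \times_{\sem{\Delta_f^+}} \sem{\Delta_f}. \]
Here $\sem{\Delta_f} \to \sem{\Delta_f^+}$ is the section given by $f$. As $\sem{\Gamma^+}$ is the pullback of $\sem{\Delta_f^+}$ along $\sem{\vec u}$, pasting of pullbacks shows that this map is an equivalence.
\end{proof}

\section{Finite height implies truncation}\label{truncation}

Fix a tower which denotes the identity types of $X$, together with compositions up to dimension $n$. For $\sigma \subseteq \{0,\ldots,n\}$ put $G(\sigma) = \sem{\Gamma_\sigma}_\theta$. The projections make $G$ a diagram on these sets, ordered by $\supseteq$, and $G(\emptyset)$ is terminal. We write $X^K$ for the limit of the constant diagram $X$ over a finite complex $K$.

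\begin{lemma}\label{frames}
On nonempty sets, $G$ is equivalent to the constant diagram $X$. For every subcomplex $K$ of the $n$-simplex,
\[ \sem{\Gamma_K}_\theta \;\simeq\; \lim\nolimits_{\sigma \in K} G(\sigma) \;\simeq\; X^{K}. \]
\end{lemma}
\begin{proof}
The projection which forgets a pair (\ref{pairs}) is a pullback of
\[ \sem{\Phi_{j+1}, z \in C_{j+1}}_\theta \to \sem{\Phi_j, x \in C_j}_\theta . \]
This is an equivalence, because the tower denotes identity types. So $G(\sigma) \to G(\{\min \sigma\})$ is an equivalence. Since $t_1 \equiv x_0$, both projections from an edge to its vertices are equivalences. By two-out-of-three, so is $G(\sigma) \to G(\{w\})$ for each $w \in \sigma$, and then so is $G(\sigma) \to G(\tau)$ for each nonempty $\tau \subseteq \sigma$. The poset of nonempty sets has the initial object $\{0,\ldots,n\}$, so the diagram is constant.

The first equivalence in the display follows by induction on the number of faces of $K$. When a maximal face $\sigma$ is added, both sides change by a pullback of $G(\sigma) \to \sem{\Gamma_{\partial\sigma}}_\theta$. For the left side this is the definition of an interpretation, and for the right side it follows from (\ref{attach}) and the induction hypothesis for $\partial\sigma$.
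\end{proof}

We can now prove the first main result. Recall that $X$ is $h$-truncated precisely when the constant map $X \to X^{S^{h+1}}$ is an equivalence.

\begin{theorem}\label{main}
Let $T$ be an objective signature of height $h$, interpreted in an $\infty$-category with finite limits, with a tower that denotes the identity types of $X$. If $T$ composes up to dimension $h+2$, then $X$ is $h$-truncated.
\end{theorem}
\begin{proof}
Let $B$ be the boundary of the $(h+2)$-simplex, which is a sphere $S^{h+1}$. Let $R$ be the closure of the set of variables of $\Gamma_B$, and put $\C = \C(R)$.

\emph{Supports.} Each variable of $\Gamma_B$ is a term of $\Gamma_\sigma$ for some face $\sigma$ of $B$, and the terms of $\Gamma_\sigma$ form a closed set. So every member of $R$ is a term of some such $\Gamma_\sigma$. For a cell $c = (s,\rho)$, let $\supp(c)$ be the union of the $\tau$ such that $x_\tau$ occurs in $\rho$. It is empty or a face of $B$, and $\rho$ is a substitution $\Gamma_{\supp(c)} \to D_s$. Supports can only shrink along arrows. So $\supp$ is a functor, and the maps $\sem{\rho}$ give a natural transformation $G \circ \supp \to E$.

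\emph{A retraction.} The cells with empty support form the category $\C_0 = \C(R_0)$, where $R_0$ consists of the members of $R$ that are terms of $\Theta$. On $\C_0$ the diagram $G \circ \supp$ is terminal. Restriction to $\C_0$ therefore gives a commuting diagram
\[ \begin{array}{ccccccc}
\sem{\Gamma_B}_\theta & \longrightarrow & \lim_{\C} (G \circ \supp) & \longrightarrow & \lim_{\C} E & \simeq & \sem{\Gamma_B} \\
\downarrow & & \downarrow & & \downarrow & & \downarrow \\
1 & \longrightarrow & 1 & \longrightarrow & \lim_{\C_0} E & \simeq & \sem{\Theta},
\end{array} \]
where the equivalences come from Proposition \ref{locality}. The outer rectangle is the pullback square defining $\sem{\Gamma_B}_\theta$. Hence the first map in the top row has a left inverse.

\emph{Dimension.} Let $\C_+$ be the full subcategory of cells with nonempty support. No arrow leads from $\C_0$ to $\C_+$, so $G \circ \supp$ is the right Kan extension of its restriction to $\C_+$, and its limit can be computed there. By Lemma \ref{frames}, the map with a left inverse is therefore
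\[ X^p : X^{B} \to X^{|\C_+|}, \]
where $p : |\C_+| \to B$ is the map of nerves induced by $\supp$.

By Lemma \ref{dimension}, $|\C_+|$ has dimension at most $h$. As $B$ is $h$-connected, $p$ is null-homotopic. So $X^p$ factors through the evaluation $X^B \to X$ at a point, and this evaluation has a left inverse too. The constant map $X \to X^B$ is a right inverse to it, so both are equivalences.
\end{proof}

\begin{corollary}\label{maincor}
Let $T$ be an objective signature of height $h$, possibly extended by any number of constants. Suppose it has a tower which denotes the identity types of $X$, and that it composes up to dimension $h+2$, as it does if it is complete for identity types.
\begin{enumerate}
\item If the interpretation is in a type theory, that theory proves that $X$ is an $h$-type.
\item If it is in Kan complexes, then $\pi_m(X) = 0$ for all $m > h$ and all base points.
\end{enumerate}
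\end{corollary}
\begin{proof}
The sorts $C_0,\ldots,C_{h+2}$ and the terms $t_1,\ldots,t_{h+2}$ depend on only finitely many of the extra constants. Regard these as variables, put them in front of $\Theta$, and extend $\theta$ by their values. The bound in Theorem \ref{main} does not depend on $\Theta$, and its proof uses no other part of the tower. So $X$ is $h$-truncated, which gives the second claim.

For the first, $h$-truncatedness means that the display map of the $(h+2)$-fold identity type of $X$ is invertible in the localisation. It then has a section up to homotopy and, being a fibration, an actual section.
\end{proof}

In particular $X$ cannot be the 2-sphere, which has infinitely many nonzero homotopy groups \cite{Serre}. Nor can it be the universe $\mathcal{U}_h$ in a consistent theory with a hierarchy of univalent universes, since that universe is provably not an $h$-type \cite{KS}. By Remark \ref{openterms}, it also follows that Brunerie's theory of weak $\infty$-groupoids cannot be derived from any signature of finite height whose tower can denote the identity types of an arbitrary space.

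\section{The truncated case}\label{converse}

The bound in Theorem \ref{main} is optimal up to an additive constant.

\begin{proposition}
Suppose a type theory with a unit type proves that $X$ is an $n$-type, where $n \geq 0$. Then there is a finite objective signature of height $n+2$ which has a tower denoting the identity types of $X$ and composes in all dimensions.
\end{proposition}
\begin{proof}
Declare sort symbols $C_0,\ldots,C_{n+1}$ and operation symbols $t_2,\ldots,t_{n+2}$. The rank of each is its index, and Proposition \ref{ottcomposes} interprets them. Add a closed sort with a constant, interpreted by the unit type. Use this sort for all later $C_j$ and the constant for all later $t_j$. Since $C_{n+1}$ denotes a family of propositions, the tower denotes identity types.
\end{proof}

For sets, a finite objective signature can present a whole type theory. The construction is essentially Chapman's \cite{Chapman}, and the argument is the one used to eliminate equality reflection \cite{WST}. We include it to show that the hypotheses of Corollary \ref{maincor} can be met.

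\begin{proposition}
Let $G$ be a finite generalised algebraic theory without equations between sorts. There is a finite objective signature $G^\flat$ with a complete erasure to $G$, such that every model of $G$ in sets interprets $G^\flat$.
\end{proposition}
\begin{proof}
We go through the declarations of $G$ in order, copying each with coercions inserted. That this is possible follows from the argument below, applied to the earlier declarations.
\begin{itemize}
\item For a sort symbol $S$, add a sort $z \sim z'$ over two copies of $D_S$, with constructors for reflexivity, symmetry and transitivity. Add a coercion from $S(\vec a)$ to $S(\vec a')$, which takes witnesses of $a_i \sim a_i'$ as arguments, and a constructor relating each element to its coercion.
\item For an operation symbol, add a constructor saying that it respects $\sim$.
\item Replace an equation by a constructor relating its two sides.
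\end{itemize}
Work in a context with no variables of the sorts $\sim$. Erasure deletes coercions. Induction shows that it preserves typing and sends related terms to equal ones.

Two terms with identical erasures are related: strip off outer coercions, and use congruence and induction. So a term can be coerced to any sort with the same erasure as its own. Now induction on derivations in $G$ shows that every sort and term over the erased context is an erasure, and that the two sides of every derivable equation are erasures of related terms. At an instance of a symbol or an axiom, we coerce the arguments to the expected sorts one at a time. At a conversion we insert a coercion, and at a use of transitivity we relate the two versions of the middle term. Hence the erasure is complete.

In a model of $G$ in sets, read $\sim$ as equality of elements of $\sem{D_S}$ and coercions as identities.
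\end{proof}

\section{Higher signatures}\label{higher}

We now allow declarations to use the identity types of the metatheory. All groupoid laws are then available, and the question is whether finitely many further declarations can make substitution coherent. In this section we work with spaces.

\subsection{Models}

\begin{definition}
We define a \emph{higher signature} of length $N$, together with its $\infty$-category of models, by induction on $N$. The signature of length 0 has one model. The \emph{contexts} of a signature are the functors from models to spaces that are obtained from its sorts by finite limits. A signature can be extended in two ways.
\begin{itemize}
\item By a \emph{sort} over a context $\Delta$. A model of the extension is a model $A$ together with a space $S(A)$ over $\Delta(A)$.
\item By an \emph{operation}, specified by a natural transformation $p : \Delta' \to \Delta$ between contexts. A model of the extension is a model $A$ together with a section $f_A$ of $p_A$.
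\end{itemize}
A model is \emph{discrete} if all its sorts, and hence all its contexts, are sets.
\end{definition}

Since $p$ may be a pullback of an iterated diagonal, operations include path constructors of every dimension. The definition is a semantic version of the finitary signatures of \cite{KK} without external parameters.

\begin{lemma}\label{layers}
Let $T'$ extend $T$ by one declaration, and let $D$ be the new sort $S$ or the context $\Delta$ of the new operation. Let $M$ and $A$ be models of $T'$, and let $\varphi : M \to A$ be a map of $T$-models. The space of extensions of $\varphi$ to a map of $T'$-models is the space of sections of a family of spaces over $D(M)$, naturally in $(M,\varphi)$.
\end{lemma}
\begin{proof}
For a sort, the space over $x \in S(M)$ is the fibre of $S(A) \to \Delta(A)$ over the image of $x$. For an operation, the space over $x \in \Delta(M)$ is that of paths from $\varphi(f_M x)$ to $f_A(\varphi x)$ in the fibre of $p_A$ over $\varphi x$.
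\end{proof}

A \emph{wild category} in a higher signature consists of contexts of objects and of arrows, with natural source, target, identity and composition maps that satisfy the unit and associativity laws up to homotopy. For example, the objects may be closed types and the arrows terms in one variable, composed by substitution. A model is \emph{univalent} if the identity map is an equivalence from its objects onto its invertible arrows. A \emph{free model on a chain} of length $n$ is a model corepresenting the functor which sends $A$ to its space of $n$ composable arrows. We think of it as the syntax with $n+1$ postulated types and $n$ postulated functions between them.

\subsection{Discrete syntax implies truncation}

The second main result is proved by a version of the ghost lemma; compare \cite{Christensen}.

\begin{theorem}\label{second}
Let $T$ be a higher signature of length $N \geq 1$ with a wild category, and suppose it has discrete free models on chains of every length. If $a$ is an object of a univalent model $A$, then the space $X = \sum_b \mathrm{Hom}(a,b)$ is $(N-1)$-truncated.

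In particular, the universe of small spaces, with functions as arrows, is not a model of $T$.
\end{theorem}
\begin{proof}
Fix $m \geq N$ and $x_0 \in X$. We show that $\pi_m(X,x_0) = 0$. Put $V = \{1,\ldots,m+2\}$, and for $\sigma \subseteq V$ let $M_\sigma$ be the free model on the chain indexed by $\{0\} \cup \sigma$. In a discrete model the wild category is an ordinary category. So order-preserving maps between these index sets act functorially on the $M_\sigma$, by sending generating arrows to composites or identities.

\emph{Supports.} Let $D$ be a context. Each inclusion of index sets has an order-preserving retraction, so we may regard $D(M_\sigma)$ as a subset of $D(M_V)$. Let $i < j$ be elements of $\rho \subseteq V$, and suppose $x$ lies in both $D(M_{\rho \setminus \{i\}})$ and $D(M_{\rho \setminus \{j\}})$. The map which moves $i$ to its predecessor in $\{0\} \cup \rho$ and fixes the other indices leaves $x$ fixed. It also carries $D(M_{\rho \setminus \{j\}})$ into $D(M_{\rho \setminus \{i,j\}})$, so $x$ lies in the latter.

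Induction on the size of the symmetric difference of $\sigma$ and $\tau$ now gives $D(M_\sigma) \cap D(M_\tau) = D(M_{\sigma \cap \tau})$. So for each $x \in D(M_V)$ there is a least set $\supp(x)$ with $x \in D(M_{\supp(x)})$.

\emph{A constant subdiagram.} Let $G(\sigma)$ be the space of maps $M_\sigma \to A$ extending the map $M_\emptyset \to A$ given by $a$. This is the space of chains indexed by $\{0\} \cup \sigma$ that start at $a$. Let $G'(\sigma)$ consist of the components in which the arrows between elements of $\sigma$ are invertible.

For nonempty $\sigma$, univalence makes $G'(\sigma) \to G'(\{\min\sigma\}) \simeq X$ an equivalence. The two projections from an edge have a common section, which inserts an identity arrow, so both are equivalences. As in Lemma \ref{frames}, $G'$ is therefore constant on nonempty sets. We identify it with the diagram $\sigma \mapsto \Map(\Delta^\sigma, X)$, where $\Delta^\sigma$ is the geometric simplex on $\sigma$. The point $x_0 \in X \simeq G'(V)$ makes all our diagrams pointed.

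\emph{Layers.} Define $G_j$ like $G$, but using maps of models for the first $j$ declarations only. Thus $G_0$ is terminal and $G_N = G$. Let $H_j$ be the fibre of $G_{j+1} \to G_j$. All base points are restrictions of a single map $M_V \to A$. So by Lemma \ref{layers} there are a context $D$ and pointed spaces $Y_x$, for $x \in D(M_V)$, such that
\[ H_j(\sigma) \;\simeq \prod_{\emptyset \neq \supp(x) \subseteq \sigma} Y_x , \]
with the projections as restriction maps. In other words, $H_j$ is a product of right Kan extensions from single objects. A pointed map of diagrams $F \to H_j$ is therefore the same as a family of pointed maps $F(\supp(x)) \to Y_x$.

\emph{Skeleta.} Let $F_j(\sigma)$ be the space of maps $\Delta^\sigma \to X$ that are equal to $x_0$ on the $(j-1)$-skeleton, so that $F_0 = G'$. For nonempty $\sigma$, the inclusion $F_{j+1}(\sigma) \to F_j(\sigma)$ is null as a pointed map. Indeed, contracting $\Delta^\sigma$ linearly onto a vertex moves its $(j-1)$-skeleton within its $j$-skeleton. By the previous step, every pointed map $F_j \to H_j$ becomes null on $F_{j+1}$.

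It follows by induction that $F_j \to G \to G_j$ is null as a map of pointed diagrams. This is clear for $j = 0$. If it holds for $j$, then $F_j \to G_{j+1}$ factors through $H_j$ and so becomes null on $F_{j+1}$.

\emph{Conclusion.} Take $j = N$ and pass to limits over the faces of $B = \partial\Delta^V \cong S^m$. We find that every map $B \to X$ which equals $x_0$ on the $(N-1)$-skeleton lies in the base component of $\lim_B G$. Since $\Map(B,X) = \lim_B G'$ is a union of components of $\lim_B G$, such a map is null-homotopic. As $m \geq N$, every element of $\pi_m(X,x_0)$ has a representative of this kind, so the group vanishes.

Finally, the universe is univalent. If $a$ is the empty space, then $X$ is the universe itself, which is not truncated.
\end{proof}

\section{Directions for future research}\label{future}

We have seen that a presentation of identity types which is first-order, homotopy invariant and complete for open terms cannot be both finite and free of equations, unless the types in question are truncated. Objective type theory avoids this by keeping binders, and categories with families avoid it by keeping equations. This gives one answer to the question, raised in \cite{BB}, of what definitional equality does for us. Apart from hiding computations, it allows infinitely much coherence to be expressed by finitely many first-order rules.

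Three questions are left open. The first is the full converse. We have given finite presentations of a whole type theory only for sets, and for higher truncation levels we have treated only the compositions $t_n$. Does the type theory of $n$-types have a finite objective presentation for every $n$?

Secondly, which equations are needed? We expect that terminating computation rules without overlaps could be included in Proposition \ref{locality}, with each reducible application cancelling against an instance of a rule. We have not proved this. It would locate the essential strictness in overlapping laws, such as the associativity of substitution.

Finally, both of our arguments vary the values of postulates. They say nothing about a system which is only required to be complete for closed terms, or of which only the initial model is required to be a set.

\end{document}
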